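# Contextual Pricing for Kernel Buyers: Tight Regret for Every Hölder Kernel in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual pricing when the buyer's valuation is a constant plus an unknown function from a ball of a reproducing kernel Hilbert space. Values lie in $[1/4,3/4]$, an adversary picks the products, and the seller sees only a noiseless purchase decision. For every Hölder kernel on $[0,1]^d$ and every horizon $T$, we determine the minimax regret of randomized sellers, up to a factor depending only on $d$ and the Hölder parameters. No assumption is made on the spectrum.

The answer is expressed through a geometric quantity $m(\varepsilon)$, which is essentially the number of errors of size $\varepsilon$ made by a learner who sees exact values. If $\varepsilon$ balances $m(\varepsilon)$ against $T\varepsilon$, the regret has order
$$T\varepsilon+m(\varepsilon^{1/2})+m(\varepsilon^{1/4})+m(\varepsilon^{1/8})+\cdots,$$
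where the sum stops at a constant scale. This formula gives $\log\log T$ for linear buyers, powers of $\log T$ for very smooth buyers, and powers of $T$ for Sobolev buyers. For arbitrary bounded kernels, the regret lies between the values of the formula at horizons $T$ and $T^2$, up to absolute constants. The upper bounds use the minimax theorem and come with no guarantee on running time.

## 1 Introduction

A seller of differentiated products has to infer what a buyer will pay for one item from the response to other items. Experiments are costly in an unusual way. An accepted price that is slightly too low loses almost nothing, whereas a rejected price forfeits the whole sale. The seller therefore needs each rejection to be very informative, and how informative it can be depends on the class of possible valuations.

Tight bounds are known for a few classes, and they look unrelated. For one product the regret is $\Theta(\log\log T)$ [11]. For linear valuations in $d$ dimensions it is $O(d\log\log T+d\log d)$ [12]. Mao, Paes Leme and Schneider [13] turned to non-linear valuations and proved that the regret for Lipschitz buyers is $\Theta(T^{d/(d+1)})$. They also showed that additional structure can lower this rate. Their results raise a general question: which property of a valuation class determines the regret?

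Here we answer this question for kernel classes of Lipschitz, or merely Hölder, buyers.

The model is as follows. A kernel assigns to each product a feature vector $x$ in the unit ball of a Hilbert space. The buyer values the product at $\frac12+\frac14\langle f,x\rangle$, where $\|f\|\le1$ and $f$ is unknown. Let $m(\varepsilon)$ be the largest $n$ for which some $n$ feature vectors can be ordered so that each is at distance at least $\varepsilon\sqrt n$ from the span of its predecessors. Let $\Phi_T$ be the sum displayed in the abstract (see Definition 2). We show:

- The regret is $\Theta(\Phi_T)$ for every Hölder kernel on $[0,1]^d$, with constants depending only on $d$ and the Hölder parameters. The same holds for every kernel on a catalog of $T^{O(1)}$ products (Corollary 6).

- For every kernel, the regret is $\Omega(\Phi_T)$ and $O(\min\{D_T\Phi_T,\Phi_{T^2}\})$, with absolute constants (Theorems 3, 4 and 5). Here $D_T$ is a covering dimension of the set of products.

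- The regret is $\Theta(T^{d/(d+s)})$ for periodic Sobolev buyers of order $s>d/2$, and $\Theta(\log^{d/2}T)$ for the periodized Gaussian kernel (Corollary 8). The second rate has no extra $\log\log T$ factor.

- The eigenvalues of the kernel do not determine the regret. For each large $T$, there are two kernel matrices with identical spectra whose regrets are $\Theta(\log\log T)$ and $\Omega(\log T/\log\log T)$ (Theorem 9).

The main difficulty is in the upper bound. For a linear buyer, the seller can price at a low quantile of the remaining hypotheses, so that a rejection eliminates nearly all of them [12]. With a kernel, each product also has a component in directions that are too numerous to learn. This component behaves like noise, and it can explain a rejection on its own. A rejection may then teach the seller only a few useful bits, and counting bits can lose a logarithmic factor.

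We avoid this loss by a dichotomy applied in hindsight. A rejection locates the value of the product up to some precision. If the rejected products lie, at that precision, near a subspace of small dimension, then the rejections were informative after all. Otherwise these products have enough independent directions to cancel the imprecision, and they certify that $m(\varepsilon)$ is large.

The rest of this section covers earlier work and definitions. Section 2 gives the algorithm, Section 3 the lower bounds, and Section 4 the consequences for specific buyers. The longer proofs are in the appendices.

### 1.1 Related Work

Doubly exponential scales go back to Kleinberg and Leighton [11]. The linear contextual problem was studied by Cohen, Lobel and Paes Leme [6], Paes Leme and Schneider [15], and Liu, Paes Leme and Schneider [12], whose idea of pricing at a low quantile we use. The last of these papers also treats general classes under the symmetric loss, and shows that its covering-dimension bounds do not carry over to pricing. The closest work on non-linear buyers is [13]. Nonparametric pricing has also been studied with adversarial or noisy values [5, 8, 19], where the rates are different. We know of no earlier published constant-factor characterization for kernel classes in the noiseless model.

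Our second source is the Bayesian analysis of online problems. Reducing a worst-case problem to a Bayesian one and charging regret to information follows [3, 17]. Cosson et al. [7] use a concave function of the posterior covariance to analyze linear contextual search under the symmetric loss, and one step of our proof uses the same device. We discard observations whose slack later becomes large, which resembles the revocation of updates in Gupta et al. [9]. The quantity $m(\varepsilon)$ is a relative of the eluder dimension [16], whose connection to information gain in kernel classes is studied in [10]. We also use maximum-volume bases [2] and the perceptron argument [14].

### 1.2 Pricing for a kernel buyer

We identify each product with its feature vector [1]. The products then form a set $X$ in a real Hilbert space $\mathcal H$, which we scale so that $\frac12\le\sup_{x\in X}\|x\|\le1$. We write $f(x)=\langle f,x\rangle$. The seller knows $X$ and the horizon $T\ge2$, and may randomize.

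The adversary first fixes $f$ with $\|f\|\le1$. In round $t$ it picks $x_t\in X$, possibly depending on earlier prices. The seller posts the price $\frac12+\frac14y_t$ and learns whether $y_t\le f(x_t)$.

**Pricing loss.** Define
$$\ell(v,y)=\begin{cases}v-y&\text{if }y\le v,\\ 1&\text{if }y>v.\end{cases}$$
The revenue lost in round $t$ is between $\frac14\ell(f(x_t),y_t)$ and $\frac34\ell(f(x_t),y_t)$. We therefore work with $\ell$, and write $\mathsf{Reg}_T$ for the minimax expected value of $\sum_t\ell(f(x_t),y_t)$.

The *residuals* of a sequence $x_1,\dots,x_n$ are the distances $d_i=\operatorname{dist}(x_i,\operatorname{span}(x_1,\dots,x_{i-1}))$. Their squares multiply to the Gram determinant. Passing to a subsequence can only increase them.

**Definition 1.** *Let $m(\varepsilon)$ be the largest $n$ such that some sequence of $n$ points of $X$ has all residuals at least $\varepsilon\sqrt n$.*

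The function $m$ is non-increasing, satisfies $m(\varepsilon)\le\varepsilon^{-2}$, and is at least $1$ for $\varepsilon\le1/4$.

To interpret it, suppose that the values $f(x_t)$ were revealed. The errors $e_t$ of minimum-norm interpolation satisfy $\sum_{t:d_t>0} e_t^2/d_t^2\le1$, so at most $2m(\varepsilon)+1$ of them have size $\varepsilon$ or more. The construction in Theorem 4 forces $m(\varepsilon)$ such errors on any deterministic learner.

**Definition 2.** *Let $n_T$ be the least integer $n\ge1$ with $m(n/T)\le n$, and let $\varepsilon_k=(n_T/T)^{2^{-k}}$ for $k\ge0$. Set*
$$\Phi_T=n_T+\sum_{k\ge1:\ \varepsilon_k\le1/4}m(\varepsilon_k),\qquad D_T=1+\frac{\log\mathcal N(T^{-3})}{\log T},$$
*where $\mathcal N(\eta)$ is the least number of balls of radius $\eta$ that cover $X$.*

Note that $\mathcal N$ covers the products and not the valuations. It may be infinite. Logarithms are natural, and constants are absolute unless we say otherwise.

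## 2 An algorithm for kernel buyers

By the minimax theorem (Appendix A), it is enough to design a seller who knows a finitely supported prior on $f$ and on the adversary's rule for choosing products. Algorithm 1 is such a seller. It uses a sufficiently small absolute constant $w_0$ and a parameter $a_0<w_0$ that is a power of two.

In each round, the algorithm finds a width $W$ such that pricing about $W$ below the posterior mean risks rejection with probability at least $W$. It then chooses a price according to the shape of the lower tail.

---

**Algorithm 1** Pricing for a kernel buyer with a known prior (one round).

---

1. Receive $x_t$ and let $v=f(x_t)$. Under the posterior, set $F(y)=\Pr(v<y)$ and $G(y)=\mathbb E(y-v)_+$.
2. Let $\mu$ be $\mathbb Ev$ rounded down to the grid $\delta\mathbb Z$, where $\delta=a_0^2$.
3. Let $W\ge a_0$ be the largest power of two with $F(\mu-2W)\ge W$, and let $q=W^{1/16}$.
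4. **If** no such $W$ exists (a *quiet* round), post $y=\mu-2a_0$.
5. **Else if** $W\ge w_0$ (a *coarse* round), post $y=\mu-2W$.
6. **Else if** $G(\mu-4W)\ge q^4W$ (a *heavy* round), post $y=\mu-4W$.
7. **Else if** $F(\mu-W)\le q$ (a *far probe*), post $y=\mu-2W$ and set $\nu=W$.
8. **Else** (a *near probe*), let $z$ be the least grid point with $F(z)>q$. Post a grid point $y\in[\mu-4W,z]$ maximizing $F(y)(z-y+qW)^2$, and set $\nu=z-y+qW$.

---

**Theorem 3.** *For every $X$ and every $T\ge2$, there is a randomized seller with expected regret $O(\min\{D_T\Phi_T,\ \Phi_{T^2}\})$.*

In outline, the proof groups the rounds into levels $W\in[a,\sqrt a)$. Quiet rounds cost $O(Ta_0)$ in total, and coarse rounds cost $O(1)$. Heavy rounds shrink the posterior covariance quickly compared with their cost. The loss from probes is proportional to the expected number of rejected probes, so the task is to count these.

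Step 8 is designed to give the number $\nu$ two properties. First, after a rejection, the price exceeds the value by only $O(\nu)$ in expectation. Second, unless $\nu$ is polynomially smaller than $W$, a rejection would still be unlikely at a price higher by $\nu/2$.

These properties serve the two sides of the dichotomy. If many rejected products are independent at precision $\nu$, the first property turns the movements of the posterior mean into a sequence as in Definition 1. Otherwise a short message predicts their values to within a fraction of $\nu$. By the second property, each rejection then reveals $\Omega(\log(1/a))$ bits of this message, which limits the number of rejections. The factor $D_T$ is the cost of naming products in the message.

## 3 Lower bounds for kernel buyers

Both lower bounds hold for randomized sellers, even when the sequence of products is announced in advance. The first adapts the two-value construction of [13, Theorem 7], with Gram–Schmidt directions in place of disjoint cubes.

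**Theorem 4.** *If $1\le n\le m(n/T)$, then $\mathsf{Reg}_T\ge n/2$. For every $X$ and $T$, we have $\mathsf{Reg}_T\ge n_T/4$.*

The second shows that the seller pays again at every coarser scale.

**Theorem 5.** *For every $X$ and every $T\ge2$, we have $\mathsf{Reg}_T=\Omega(\Phi_T)$.*

One cannot simply repeat the first construction at each scale, because the same directions of $\mathcal H$ may be needed at all of them. We use a single prior and count information instead. To price well at scale $\varepsilon_k$, the seller needs about $m(\varepsilon_k)\log(1/\varepsilon_k)$ bits. A rejection at that scale supplies $O(\log(1/\varepsilon_k))$ bits, and rejections at coarser scales supply geometrically fewer.

## 4 Contextual Pricing for Smooth Buyers

Call a kernel on $[0,1]^d$ *$(L,\alpha)$-Hölder* if its feature map satisfies $\|\phi(u)-\phi(u')\|\le L\|u-u'\|_\infty^\alpha$. Equivalently, every function in the unit ball is $(L,\alpha)$-Hölder. When $\alpha=1$, this says that the buyers are Lipschitz.

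**Corollary 6.** *For every $(L,\alpha)$-Hölder kernel on $[0,1]^d$ and every $T\ge2$,*
$$\mathsf{Reg}_T=\Theta_{d,L,\alpha}(\Phi_T).$$
*For every kernel on at most $T^c$ products, $\mathsf{Reg}_T=\Theta_c(\Phi_T)$.*

*Proof.* In the first case $\mathcal N(T^{-3})\le\lceil(LT^3)^{1/\alpha}\rceil^d$, and in the second $\mathcal N(T^{-3})\le T^c$. So $D_T$ is bounded, and Theorems 3 and 5 apply. $\square$

For familiar kernels, $m$ is easy to estimate.

**Lemma 7.** *Suppose the kernel is $\sum_j\lambda_j\psi_j(u)\psi_j(u')$, where $\lambda_1\ge\lambda_2\ge\cdots$, the $\psi_j$ are orthonormal under a probability measure, and $|\psi_j|\le B$. If $\lambda_{2n}\ge\varepsilon^2$, then $m(\varepsilon)\ge n$. Moreover, for all $\eta>0$,*
$$m(\varepsilon)\log(1+\varepsilon^2/\eta^2)\le\sum_j\log(1+B^2\lambda_j/\eta^2).$$

*Proof.* The mean squared distance from a feature vector to any subspace of dimension less than $n$ is at least $\sum_{j\ge n}\lambda_j\ge n\lambda_{2n}$. Choosing points greedily proves the first claim.

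For the second, let $\Gamma$ be the Gram matrix of a sequence attaining $n=m(\varepsilon)$. Minkowski's determinant inequality gives $\det(I+\Gamma/(n\eta^2))\ge(1+\varepsilon^2/\eta^2)^n$. Hadamard's inequality, applied in the feature coordinates $\sqrt{\lambda_j}\psi_j$, bounds the same determinant by $\prod_j(1+B^2\lambda_j/\eta^2)$. $\square$

**Corollary 8.** *Parts 1 and 2 concern a fixed Hölder kernel on $[0,1]^d$ as in Lemma 7, and their constants depend on the kernel.*

1. *If $\lambda_j=\Theta(j^{-p})$ with $p>1$, then $\mathsf{Reg}_T=\Theta(T^{2/(p+2)})$. For the periodic Sobolev space of order $s>d/2$, this is $\Theta(T^{d/(d+s)})$.*
2. *If $\lambda_j=\exp(-\Theta(j^\gamma))$ with $\gamma>0$, then $\mathsf{Reg}_T=\Theta(\log^{1/\gamma}T)$. For the periodized Gaussian kernel, this is $\Theta(\log^{d/2}T)$.*
3. *If $X$ is the unit ball of $\mathbb R^d$, $d\ge2$ and $T\ge d^2$, then $\mathsf{Reg}_T=\Theta\big(d\log\frac{\log T}{\log d}\big)$, with absolute constants.*

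*Proof.* In part 1, Lemma 7 with $\eta=\varepsilon$ gives $m(\varepsilon)=\Theta(\varepsilon^{-2/p})$. In part 2, taking $\eta=\varepsilon^2$ gives $m(\varepsilon)=\Theta(\log^{1/\gamma}(1/\varepsilon))$. In both cases $\Phi_T=\Theta(n_T)$, which has the stated order. The two examples have $p=2s/d$ and $\gamma=2/d$.

In part 3, $m(\varepsilon)=\min\{d,\lfloor\varepsilon^{-2}\rfloor\}$ and $n_T=d$. Exactly $\log_2\frac{\log T}{\log d}+O(1)$ terms of $\Phi_T$ equal $d$, and the others sum to $O(d)$. Thus $\Phi_T$ and $\Phi_{T^2}$ both have the stated order. $\square$

In general, the eigenvalues cannot replace $m$.

**Theorem 9.** *For every large $T$, there are two finite sets of products whose kernel matrices have the same eigenvalues, with $\mathsf{Reg}_T=\Omega(\log T/\log\log T)$ for one and $\mathsf{Reg}_T=\Theta(\log\log T)$ for the other.*

*Proof.* Let $n$ be the largest integer with $2(2n^2)^n\le T$, so that $n=\Theta(\log T/\log\log T)$. Put $b=2n^2$ and $c_i=b^{i-n}/2\ge b/T$ for $1\le i\le n$. Let $e_0,\dots,e_n$ be orthonormal.

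The first set consists of the vectors $x_i=c_ie_0+e_i/T$. The vector $w=e_0-T\sum_{j<i}c_je_j$ is orthogonal to $x_1,\dots,x_{i-1}$. It satisfies $\langle w,x_i\rangle=c_i$ and $\|w\|^2\le3T^2c_i^2/b^2$. Every residual is therefore at least $b/(\sqrt3T)\ge n^{3/2}/T$. Hence $m(n/T)\ge n$, and Theorem 4 applies.

The second set consists of $\|c\|e_0+e_1/T$ and the vectors $e_i/T$ for $2\le i\le n$. Here $m(1/T)=1$, so Corollary 6 gives regret $\Theta(\log\log T)$. Each kernel matrix is $T^{-2}I$ plus a positive semidefinite matrix of rank one and trace $\|c\|^2$. $\square$

Two questions remain open. We do not know whether the factor $D_T$ in Theorem 3 can be removed, or whether a deterministic or efficient seller can attain these bounds.

# A Reduction to a Known Prior

A *pure adversary* consists of a function $f$ and a deterministic rule for choosing products.

**Lemma 10.** *Fix a finite set of prices. Suppose that against every finitely supported distribution of pure adversaries, some deterministic seller using these prices has expected loss at most $R$. Then some randomized seller has expected loss at most $R$ against every adversary.*

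*Proof.* A deterministic seller is a map from histories to a finite set, so these sellers form a compact space in the product topology. Only finitely many histories can occur against a given pure adversary. The loss is therefore continuous in the seller.

The Radon probability measures on this space form a convex, weak-$*$ compact set. The expected loss is affine and continuous in such a measure, and affine in the finitely supported distribution of adversaries. For a function with these properties, the minimum over the compact set and the supremum over the other convex set can be exchanged [18]. $\square$

Algorithm 1 uses only the finite set $\delta\mathbb Z\cap[-2,1]$, so the lemma applies to it.

# B Omitted proofs

### Proof of Theorem 3

Fix a finitely supported prior and run Algorithm 1. The probability space is finite. Whenever an inequality below needs $W$ or $a$ to be small, it is ensured by the choice of $w_0$.

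Let $\mathcal F_t$ be the seller's information after seeing $x_t$, and $\mathcal G_t$ its information after the feedback of round $t$. Put
$$\Delta_t=\mathbb E[f\mid\mathcal G_t]-\mathbb E[f\mid\mathcal F_t].$$
These are increments of a martingale in the unit ball, so
$$\mathbb E\sum_t\|\Delta_t\|^2\le1.\tag{1}$$

We will use Burkholder's inequality [4, Theorem 3.1]: for a real martingale $(Z_j)$ and $\lambda>0$,
$$\Pr\Big(\sum_j(Z_j-Z_{j-1})^2>\lambda^2\Big)\le\frac3\lambda\sup_j\mathbb E|Z_j|.\tag{2}$$

Call a near probe *sharp* if $\nu<4qW$. Call every other probe, near or far, *blunt*. We first analyze a single round.

**Lemma 11.** *Conditionally on $\mathcal F_t$, the following hold.*

- *(a) A quiet round has expected loss at most $6a_0$.*
- *(b) A coarse round or a probe has $F(y)\ge W$ and expected loss at most $8F(y)$. If its price is rejected, then $\Delta_t(x_t)\le-W$.*
- *(c) A heavy round has expected loss at most $11W$. It also has $\operatorname{Var}(v)\le36W$ and $\mathbb E\,\Delta_t(x_t)^2\ge W^{3/2}/2$.*
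- *(d) A near probe has $\mathbb E[y-v\mid v<y]\le3\nu$.*
- *(e) A blunt probe has $F(y+\nu/2)\le q$.*

*Proof.* For $y\le1$ we have $G(y)\le2F(y)$. Hence
$$\mathbb E\,\ell(v,y)=F(y)+G(y)+\mathbb Ev-y\le3F(y)+\mathbb Ev-y.\tag{3}$$
This gives (a). In all other rounds $W\le\mathbb Ev-y\le5W$, and the maximality of $W$ gives $F(\mu-4W)<2W$.

(b) For coarse rounds and far probes, $F(y)\ge W$ by definition. In a near probe, $2W\le q$ implies $\mu-4W<z\le\mu-W$, so $qW\le\nu\le4W$. Comparing $y$ with the candidate $z$ gives
$$F(y)\nu^2\ge q^3W^2.\tag{4}$$
Thus $F(y)\ge q^3/16\ge W$. The loss bound follows from (3). After a rejection, the posterior mean of $v$ is below $y\le\mathbb Ev-W$.

(c) The loss bound again follows from (3). We have $\mathbb E(\mathbb Ev-v)_+\le5W+G(y)\le9W$, and so $\operatorname{Var}(v)\le2\,\mathbb E|v-\mathbb Ev|\le36W$. A rejection lowers the mean by at least $G(y)/F(y)$. Therefore
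$$\mathbb E\,\Delta_t(x_t)^2\ge G(y)^2/F(y)\ge q^8W/2=W^{3/2}/2.$$

(d) Let $u\in[\mu-4W,y]$. Rounding $u$ up to the grid and using the choice of $y$ gives $F(u)\le F(y)\nu^2/(\nu+y-u-\delta)^2$. Since $\delta\le\nu/2$,
$$G(y)-G(\mu-4W)=\int_{\mu-4W}^yF(u)\,du\le\frac{F(y)\nu^2}{\nu-\delta}\le2F(y)\nu.$$
The round is not heavy, so by (4) we have $G(\mu-4W)<q^4W\le q^3W/4\le F(y)\nu$. Hence $G(y)/F(y)\le3\nu$.

(e) In a far probe, $y+\nu/2\le\mu-W$. In a blunt near probe, $y+\nu/2=z+qW-\nu/2\le z-\delta$. In both cases $F$ is at most $q$ at this point. $\square$

The next lemma bounds the cost of one level. Throughout, $A=600$.

**Lemma 12.** *Let $a_0\le a<w_0$ and $\Lambda=\log(1/a)$. The expected total loss of the heavy rounds and probes with $W\in[a,\sqrt a)$ satisfies both of the bounds*
$$O\big(m(a^2)\big)\qquad\text{and}\qquad O\!\left(m\Big(\frac a{8A}\Big)\Big(1+\frac{\log\mathcal N(a^3)}{\Lambda}\Big)\right).$$

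*Proof.* In this proof, heavy rounds and probes always mean those of the given level. Let $b=a^2$ for the first bound and $b=a/(8A)$ for the second. Put $r=2m(b)+1$, so that $r\le3m(b)\le3b^{-2}$.

There is a fixed subspace $V_0$ of dimension less than $r$ such that
$$\operatorname{dist}(x,V_0)\le b\sqrt r\qquad\text{for all }x\in X.\tag{5}$$
Otherwise a greedy choice of $r$ points would show that $m(b)\ge r$.

**Step 1: heavy rounds.** Work in a finite-dimensional subspace containing $V_0$ and all functions and products that can occur. Let $P$ be the orthogonal projection onto $V_0$, and let $R=a^2P+r^{-1}(I-P)$. For a covariance operator $C$, define
$$\Psi(C)=\log\det(R+C)-\log\det R\ge0.$$
The prior covariance of $f$ has trace at most $1$. By Hadamard's inequality, its potential is at most $r\log(1+a^{-2})+r=O(r\Lambda)$.

Suppose an observation changes the posterior mean by $\Delta$ and the posterior covariance from $C$ to $C'$. Then $\mathbb EC'=C-\mathbb E\Delta\Delta^\top$. Concavity of $\Psi$ and Cauchy–Schwarz give, for every $x\ne0$,
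$$\Psi(C)-\mathbb E\Psi(C')\ge\mathbb E\,\Delta^\top(R+C)^{-1}\Delta\ge\frac{\mathbb E\,\Delta(x)^2}{x^\top(R+C)x}.$$
In particular, no observation increases the potential in expectation.

In a heavy round, (5) gives $x_t^\top Rx_t\le2a^2\le W$. By Lemma 11(c), the expected decrease is at least $\sqrt W/74$, while the expected loss is at most $11W\le11a^{1/4}\sqrt W$. So heavy rounds cost $O(a^{1/4}r\Lambda)=O(r)$ in total.

**Step 2: good rejections.** Let $N$ be the expected number of rejected probes. By Lemma 11(b), it remains to bound $N$. Call a rejected probe $t$ *good* if

- $\|\Delta_t\|^2\le1/r$, and
- in case it is a near probe, $\sum_{u>t}\Delta_u(x_t)^2\le(18\nu_t)^2$.

By (1), at most $r$ rounds violate the first condition in expectation. Given $\mathcal G_t$ and a rejected near probe at time $t$, the successive posterior means of $y_t-f(x_t)$ form a nonnegative martingale. Its mean is at most $3\nu_t$, by Lemma 11(d). By (2), the second condition fails with probability at most $1/2$. Hence the set $S$ of good probes satisfies
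$$\mathbb E|S|\ge N/2-r.\tag{6}$$

For each probe put $\tau_t=\nu_t\sqrt r/32$. Note that $\nu_t\ge a^{17/16}$ and $q_t\le a^{1/32}$.

Let $J$ be any set of $n$ good near probes, ordered by time. In $\mathcal H\oplus\mathbb R^J$ define
$$\tilde x_t=(x_t,\ \tau_te_t),\qquad\tilde\Delta_t=\Big(\Delta_t,\ -\sum_{s\in J,\,s<t}\frac{\Delta_t(x_s)}{\tau_s}e_s\Big).$$
The vector $\tilde\Delta_t$ is orthogonal to $\tilde x_s$ for $s<t$. Its inner product with $\tilde x_t$ is $\Delta_t(x_t)\le-W_t$. Writing $\tilde d_t$ for the residuals of $(\tilde x_t)_{t\in J}$, and using goodness, we obtain
$$\tilde d_t\ge\frac{W_t}{\|\tilde\Delta_t\|},\qquad\sum_{t\in J}\|\tilde\Delta_t\|^2\le\frac nr+\sum_{s\in J}\frac{(18\nu_s)^2}{\tau_s^2}\le\frac{A^2n}r.\tag{7}$$

**Step 3: a subspace chosen in hindsight.** We construct a random subspace $V$ of dimension at most $2r$ such that
$$\operatorname{dist}(x_t,V)\le2\tau_t\qquad\text{for all }t\in S.\tag{8}$$
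When $b=a^2$, the fixed subspace $V=V_0$ works by (5), and its entropy $H(V)$ is zero.

Now let $b=a/(8A)$. We may assume that $\mathcal N(a^3)$ is finite. Far probes have $\nu_t\ge a$, so $V_0$ still satisfies (8) for them. Among all sets of at most $r$ good near probes, choose $J$ to maximize the Gram determinant of $(x_t/\tau_t)_{t\in J}$. The empty set has determinant $1$. We claim that $|J|<r$.

Suppose instead that $|J|=r$. Let $\Gamma$ be the Gram matrix of $(x_t)_{t\in J}$, and let $d_t$ be the residuals of this sequence. Deleting an element does not increase the maximized determinant. So each $x_t$ is at distance at least $\tau_t$ from the span of all the others, which says that $\tau_t^2(\Gamma^{-1})_{tt}\le1$. By Hadamard's inequality,
$$\prod_{t\in J}\frac{\tilde d_t^{\,2}}{d_t^2}=\frac{\det(\Gamma+\operatorname{diag}(\tau_t^2))}{\det\Gamma}\le\prod_{t\in J}\big(1+\tau_t^2(\Gamma^{-1})_{tt}\big)\le2^r.$$
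Every factor on the left is at least $1$, because projection onto $\mathcal H$ does not increase distances. Thus at most $r/4$ indices have $\tilde d_t>4d_t$. By (7), at most $r/4$ indices have $\|\tilde\Delta_t\|>2A/\sqrt r$. The remaining indices, of which there are at least $r/2$, satisfy
$$d_t\ge\frac{a\sqrt r}{8A}=b\sqrt r.$$
They form a sequence showing that $m(b)\ge r/2$. This contradicts $r=2m(b)+1$ and proves the claim.

Now take any good near probe $t$ and write
$$\frac{x_t}{\tau_t}=\sum_{s\in J}c_s\frac{x_s}{\tau_s}+h,\qquad h\perp\operatorname{span}(x_s:s\in J).$$
Then $\|h\|\le1$ and $|c_s|\le1$. This is immediate for $t\in J$. For $t\notin J$, adding $t$ multiplies the determinant by $\|h\|^2$, and exchanging $s$ for $t$ multiplies it by at least $c_s^2$.

Fix an $a^3$-net of $X$ of size $\mathcal N(a^3)$, and replace each $x_s$ with $s\in J$ by a nearest net point. This moves the sum above by at most
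$$\frac{ra^3}{\min_s\tau_s}\le32\sqrt r\,a^{31/16}\le512A\,a^{15/16}\le1.$$
So (8) holds for the span $V$ of $V_0$ and these net points. Since $V$ is specified by fewer than $r$ net points,
$$H(V)\le r\log(\mathcal N(a^3)+1).\tag{9}$$

**Step 4: sharp probes.** We show that $S$ always contains fewer than $600r$ sharp probes. Otherwise let $J$ consist of exactly $n=600r$ of them. Each has $W_t/\tau_t\ge8a^{-1/32}/\sqrt r$. By (7) and the AM–GM inequality,
$$\det\Big(I+\sum_{t\in J}\frac{x_tx_t^\top}{\tau_t^2}\Big)=\prod_{t\in J}\frac{\tilde d_t^{\,2}}{\tau_t^2}\ge\big(64A^{-2}a^{-1/16}\big)^n.$$
On the other hand, apply Hadamard's inequality in an orthonormal basis adapted to $V$. Using (8), $\tau_t^{-2}\le a^{-3}$ and $n\le a^{-5}$, the determinant is at most
$$(1+na^{-3})^{2r}e^{4n}\le a^{-18r}e^{4n}.$$
For small $a$, the two bounds give $a^{-n/32}\le a^{-18r}$. Hence $n\le576r$, a contradiction.

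**Step 5: blunt probes.** We build a short message $U$ that predicts the values of the good probes.

For each possible $V$, fix an $a^2$-net of its unit ball with at most $(3/a^2)^{2r}$ points. Let $g_0$ be a net point nearest to the projection of $f$ onto $V$.

Next, start from $g=0$ and go through all probes in time order. At probe $t$, let $u_t$ be the unit vector along the projection of $x_t$ onto $V^\perp$, or zero if this projection vanishes. While $|\langle f-g,u_t\rangle|>r^{-1/2}$, add $\pm r^{-1/2}u_t$ to $g$, using the sign of this inner product. Each move lowers $\|f-g\|^2$ by more than $1/r$, so there are at most $r$ moves in total. After the moves at probe $t$, the prediction $\hat v_t=\langle g_0+g,x_t\rangle$ satisfies
$$|\hat v_t-f(x_t)|\le\rho_t:=a^2+\operatorname{dist}(x_t,V)/\sqrt r.\tag{10}$$

Let $U$ consist of $V$, the point $g_0$, and the list of moves. A move is recorded by its sign and by the rank of its round among the probes, and the list is padded with zeros to length $r$. Then $\hat v_t$ and $\rho_t$ are determined by $U$ and $\mathcal F_t$.

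By Lemma 11(b), each probe has $\mathbb E[\|\Delta_t\|^2\mid\mathcal F_t]\ge a^3$. By (1), the expected number of probes is at most $a^{-3}$. An integer random variable whose absolute value has mean at most $a^{-3}$ has entropy $O(\Lambda)$. Therefore
$$H(U)\le H(V)+O(r\Lambda).\tag{11}$$

For a blunt probe $t$, let $E_t$ be the event that its price is rejected, and let
$$B_t=\{\rho_t\le\nu_t/8\ \text{ and }\ \hat v_t<y_t+\nu_t/8\}.$$
By (10), the event $B_t$ implies $f(x_t)<y_t+\nu_t/4$. So Lemma 11(e) gives $\Pr(B_t\mid\mathcal F_t)\le a^{1/32}$. If $t$ is good, then (8) gives $\rho_t\le a^2+\nu_t/16\le\nu_t/8$, and so $E_t\cap B_t$ occurs.

Condition on an atom of $\mathcal F_t$ on which round $t$ is a blunt probe. On this atom, $B_t$ is determined by $U$. By the data processing inequality,
$$
\begin{aligned}
I(U;\mathbf 1_{E_t})&\ge\Pr(E_t)\,\mathrm{KL}\big(\operatorname{Law}(U\mid E_t)\,\big\|\,\operatorname{Law}(U)\big)\\
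&\ge\Pr(E_t\cap B_t)\frac\Lambda{32}-\Pr(E_t)\log2.
\end{aligned}
$$
The chain rule gives $\sum_tI(U;\mathbf 1_{E_t}\mid\mathcal F_t)\le H(U)$. Hence the expected number of good blunt probes is at most $32(H(U)+N\log2)/\Lambda$.

Combining this with (6), Step 4 and (11), we get
$$\frac N2\le O(r)+\frac{32H(V)}\Lambda+\frac{32\log2}\Lambda N.$$
The last coefficient is at most $1/4$ for small $a$, so $N=O(r+H(V)/\Lambda)$. The first bound of the lemma follows from $H(V)=0$, and the second from (9). $\square$

We now sum over the levels $a_k=a_0^{2^{-k}}$ with $a_k<w_0$. Quiet rounds cost at most $6a_0T$. By (1) and Lemma 11(b), at most $w_0^{-2}$ coarse rounds end in rejection in expectation, so coarse rounds cost $O(1)$. If a choice of $a_0$ below has $a_0\ge w_0$, we always post $y=-1$ instead, at cost at most $2T=O(a_0T)$.

*The bound $D_T\Phi_T$.* Take $a_0$ to be the power of two in $[8A\varepsilon_0,16A\varepsilon_0)$. Then $a_0T=O(n_T)$. Since $m(\varepsilon)\le\varepsilon^{-2}$, we have $n_T\le\lceil T^{2/3}\rceil$, and thus $1/T\le a_0\le32AT^{-1/3}$. When $a_0<w_0$, it follows that $\log\mathcal N(a_0^3)/\log(1/a_0)=O(D_T)$.

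By the second bound of Lemma 12, level $0$ costs $O(D_Tm(\varepsilon_0))=O(D_Tn_T)$. By the first bound, each level $k\ge1$ costs $O(m(a_{k-1}))=O(m(\varepsilon_{k-1}))$, where $\varepsilon_{k-1}\le1/4$. The total is $O(D_T\Phi_T)$.

*The bound $\Phi_{T^2}$.* Let $\varepsilon=n_{T^2}/T^2$, and take $a_0$ to be the power of two in $[\sqrt\varepsilon,2\sqrt\varepsilon)$. Then $a_0T\le2n_{T^2}$. By the first bound of Lemma 12, each level $k\ge0$ costs $O(m(a_k^2))=O(m(\varepsilon^{2^{-k}}))$. The total is $O(\Phi_{T^2})$.

Neither choice of $a_0$ depends on the prior, so Lemma 10 completes the proof. $\square$

### Proof of Theorem 4

Put $\varepsilon=n/T$. Choose $x_1,\dots,x_n$ with residuals $d_i\ge\varepsilon\sqrt n$, and let $u_1,\dots,u_n$ be their Gram–Schmidt orthonormalization. With independent uniform signs $\xi_i$, set
$$f=\sum_i\xi_i\frac\varepsilon{d_i}u_i.$$
Then $\|f\|\le1$ and $f(x_i)=b_i+\xi_i\varepsilon$, where $b_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. Present the products in order, each for $\lfloor1/\varepsilon\rfloor$ rounds. This takes at most $T$ rounds.

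Fix the seller's randomness and the signs before $\xi_i$. The feedback does not depend on $\xi_i$ until the seller posts some $y>b_i-\varepsilon$ for $x_i$. There are two cases.

- The seller posts such a price. It is rejected with probability $1/2$, so the expected loss is at least $1/2$.
- The seller never posts such a price. With probability $1/2$ it loses at least $2\varepsilon$ in every round, so the expected loss is at least $\varepsilon\lfloor1/\varepsilon\rfloor\ge1/2$.

Summing over $i$ proves the first claim.

If $n_T\ge2$, the second claim follows by taking $n=n_T-1$. If $n_T=1$, choose $x\in X$ with $\|x\|\ge1/4$ and let $f=\pm x/\|x\|$ with a uniform sign. The same two cases give expected loss at least $1/4$ in one round. $\square$

### Proof of Theorem 5

Let $\mathcal K=\{k\ge3:\varepsilon_k\le e^{-12}\}$, and write $m_k=m(\varepsilon_k)$ and $\Lambda_k=\log(1/\varepsilon_k)$. The terms of $\Phi_T$ with $k\in\{1,2\}$ are each at most $n_T$. The terms with $e^{-12}<\varepsilon_k\le1/4$ sum to $O(1)$. By Theorem 4, it is enough to prove
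$$\mathsf{Reg}_T\ge\frac1{12}\sum_{k\in\mathcal K}m_k.$$
We may assume that $\mathcal K$ is nonempty.

For each $k\in\mathcal K$, choose a sequence $x_{k,1},\dots,x_{k,m_k}$ with residuals at least $\varepsilon_k\sqrt{m_k}$. Let $u_{k,i}$ be its Gram–Schmidt vectors. With independent $\xi_{k,i}$ uniform on $[-1,1]$, set
$$f=\sum_{k\in\mathcal K}\frac{\varepsilon_k}{\sqrt{m_k}}\sum_{i=1}^{m_k}\xi_{k,i}u_{k,i}.$$
Then $\|f\|\le\sum_{k\in\mathcal K}\varepsilon_k\le1$.

Let $Y_k=(f(x_{k,i}))_{i\le m_k}$. Given the coefficients of the other scales, $Y_k$ is a triangular affine image of $(\xi_{k,i})_i$ with diagonal entries at least $\varepsilon_k^2$. Its differential entropy therefore satisfies
$$h(Y_k)\ge m_k\log(2\varepsilon_k^2).\tag{12}$$

The adversary runs one phase for each $k\in\mathcal K$, in decreasing order of $k$. Phase $k$ makes $\lceil\varepsilon_k^{-3}\rceil$ passes through $x_{k,1},\dots,x_{k,m_k}$. Since $m_k\le\varepsilon_k^{-2}$ and $T^{-1/8}\le\varepsilon_3\le e^{-12}$, all the phases together take at most $4\varepsilon_3^{-5}\le T$ rounds.

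Against this prior we may assume that the seller is deterministic. Let $R_k$ be its expected loss in phase $k$, and let $Z_k$ be all the feedback received up to the end of that phase.

Suppose that $R_k\le m_k$. Then some fixed pass of phase $k$ has expected loss at most $m_k\varepsilon_k^3$. If $\bar y$ denotes $y$ clipped to $[-1,1]$, then $|v-\bar y|\le2\ell(v,y)$. So the clipped prices of this pass, which are functions of $Z_k$, estimate $Y_k$ with expected $\ell_1$ error at most $2m_k\varepsilon_k^3$.

A random vector in $\mathbb R^n$ with expected $\ell_1$ norm at most $n\sigma$ has differential entropy at most $n\log(2e\sigma)$. Hence $h(Y_k\mid Z_k)\le m_k\log(4e\varepsilon_k^3)$. Together with (12), this gives
$$H(Z_k)\ge I(Y_k;Z_k)\ge m_k(\Lambda_k-2).$$

The entropy of a bit with mean $p$ is at most $p\lambda+e^{-\lambda}$ for every $\lambda>0$. Apply this with $\lambda=3\Lambda_j$ to each rejection indicator of phase $j$. The means of these indicators sum to at most $R_j$, so phase $j$ contributes at most $3\Lambda_jR_j+2m_j$ to the entropy. Therefore
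$$m_k(\Lambda_k-2)\le\sum_{j\in\mathcal K,\ j\ge k}(3\Lambda_jR_j+2m_j).\tag{13}$$
This inequality also holds when $R_k>m_k$, because of the term $j=k$.

Divide (13) by $\Lambda_k$ and sum over $k\in\mathcal K$. Since $\sum_{k\le j}1/\Lambda_k\le2/\Lambda_j$, we obtain
$$\sum_{k\in\mathcal K}m_k\Big(1-\frac6{\Lambda_k}\Big)\le6\sum_{k\in\mathcal K}R_k.$$
Every $\Lambda_k$ is at least $12$, so the total expected loss is at least $\frac1{12}\sum_{k\in\mathcal K}m_k$. $\square$
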